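# The Number of Row Sets Needed in Heterogeneous Coded Elastic Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded elastic computing (CEC), the rows of the stored matrices are divided into row sets. Each row set is computed by $L$ machines and needs its own decoding matrix. Woolsey, Chen and Ji attain the optimal computation time with at most one row set per available machine. We ask how many row sets are needed to come within a factor $1+2^{-b}$ of that time. Consider $N$ machines with speeds of bounded ratio. Suppose that $N_t>L$ are available and that $k^*$ of these are not limited by their storage. For fixed $\tau,\delta>0$, large $N$ and $b\ge\tau N$, we prove that the answer is within $\delta N$ of
$$\frac{k^*\,b}{b+\log_2\binom{k^*}{N_t-L}}.$$
This holds for all $L$ and all available sets simultaneously, except on a set of speed vectors of volume $2^{-\Omega(N^2)}$. The achievability proof is nonconstructive. We also give an explicit algorithm that comes within a factor $1+\epsilon$ with $O(\log(1/\epsilon))$ row sets, provided that a constant fraction of the optimal loads is bounded away from $0$ and $1$.

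## I. Introduction

Coded elastic computing, due to Yang *et al.* [2], lets machines join and leave a computation without moving data. Every machine stores an MDS coded matrix, and each row index must be processed by $L$ available machines. Woolsey, Chen and Ji [1] found the optimal loads for machines of unequal speeds. They realized these loads with at most $N_t$ row sets, where $N_t$ is the number of available machines. The master solves a different $L\times L$ system for each row set, so the number of row sets is a measure of the complexity of an assignment.

Other work on CEC treats unequal storage [3] and the cost of changing an assignment [4]. The same decomposition problem arises in private information retrieval [5], where Zhu *et al.* [6] study the fewest sets that realize equal loads exactly. Approximate Carathéodory theorems [7] give decompositions whose size is polynomial in the inverse error. None of these works determines the tradeoff between the number of row sets and the computation time.

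In this paper we determine the tradeoff to first order, for all but a small exceptional set of speeds, when the number of row sets is proportional to the number of machines. A row set offers two kinds of freedom: a choice of machines and a real-valued size. The algorithm of [1] spends one size per machine. A binary expansion of the loads instead fixes the sizes and uses the choice of machines. We show that both can be used fully at the same time.

The proof studies the vector $B\alpha \bmod M$, where $B$ is a random $0/1$ matrix and $\alpha$ is a random vector. This is the distribution of the hidden subset sum problem [8], [9], where the goal is to recover $B$ and $\alpha$. We show that it has nearly full entropy up to the counting bound. One ingredient is the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [10]. The other is a count of $0/1$ matrices of low rank. The rank estimates of [12] concern fixed corank, and those of [13] leave the constant in the exponent unspecified, so we prove the version that we need.

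*Notation Convention.* Logarithms are to base 2. We write $H$ for entropy, $I$ for mutual information and $h(\cdot)$ for the binary entropy function. The all-ones vector and matrix are $\mathbf 1$ and $\mathbf J$.

## II. Network Model and Problem Formulation

We use the model of [1]. Machine $n\in[N]$ has speed $s[n]$, and a set $\mathcal N_t$ of $N_t>L$ machines is available. An assignment with $F$ row sets consists of $L$-subsets $\mathcal P_1,\dots,\mathcal P_F\subseteq\mathcal N_t$ and fractions $\alpha_f\ge0$ that sum to $1$. As in [1], the rows may be divided in any proportions. The loads and the computation time are
$$\mu[n]=\sum_{f:\,n\in\mathcal P_f}\alpha_f,\qquad c(\mu)=\max_{n\in\mathcal N_t}\frac{\mu[n]}{s[n]}.$$

By [1, Theorem 1], the optimal loads are $\mu^*[n]=\min(1,c^*s[n])$, where the optimal time $c^*$ makes them sum to $L$. Put
$$\mathcal U=\{n\in\mathcal N_t:c^*s[n]\le1\},\qquad k^*=|\mathcal U|,\qquad r=N_t-L.$$
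The available machines outside $\mathcal U$ compute every row, and the loads in $\mathcal U$ sum to $k^*-r$. We study
$$F^*(\epsilon)=\min\{F:\text{some assignment with $F$ row sets has }c(\mu)\le(1+\epsilon)c^*\}.$$

Two known constructions are used below.

* **Filling** [1, Section V]. If $k$ loads in $[0,1]$ have a positive integer sum $\ell$, they can be realized by at most $k$ row sets, each on $\ell$ machines. Applying this to $\mathcal U$ gives $F^*(0)\le k^*$.
* **Wrap-around** [14]. If integers $y[n]\in[0,C]$ sum to $\ell C$, there are $C$ sets of size $\ell$ such that $n$ lies in exactly $y[n]$ of them. List each $n$ consecutively $y[n]$ times and deal the list cyclically.

## III. An Example

Let $N_t=8$, $L=4$ and $s=[4,5,\dots,11]$, so that $\mu^*=s/15$. Four row sets are enough:

| $\mathcal P_f$ | $\{1,2,3,4\}$ | $\{5,6,7,8\}$ | $\{3,4,7,8\}$ | $\{2,4,6,8\}$ |
|---|---|---|---|---|
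| $\alpha_f$ | $4/15$ | $8/15$ | $2/15$ | $1/15$ |

After a generic perturbation of the speeds, exact optimality needs eight row sets, since seven indicator vectors span only a proper subspace. Yet if no speed changes by more than one percent, the table stays within a factor $1.01/0.99$ of optimal.

For a large network with $k^*=N=2L$, a binary expansion gains at best about one bit of accuracy per row set. Theorem 1 shows that typical speeds allow more. About $N/2$ row sets give $N$ bits, and about $0.9N$ row sets give $9N$ bits.

## IV. Optimal Number of Row Sets

**Theorem 1.** *Fix $\eta,\tau,\delta\in(0,1)$. There is $c>0$ such that, for all large $N$, the following holds for every $s\in[\eta,1]^N$ outside a set of volume at most $2^{-cN^2}$. For every $L$, every $\mathcal N_t$ with $N_t>L$, and every $b\ge\tau N$,*
$$\left|F^*(2^{-b})-\Phi\right|\le\delta N,\qquad\text{where }\ \Phi=\frac{k^*\,b}{b+\log\binom{k^*}{r}}.$$

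**Remark 1.** The formula can be written as $\Phi\log\binom{k^*}{r}=(k^*-\Phi)\,b$. The sizes account for $\Phi$ of the loads, and the choices of machines supply $b$ bits for each of the others.

**Remark 2.** Start from any nominal speeds and add independent noise, uniform on intervals of length $2^{-o(N)}$, staying inside $[\eta,1]$. Then, with probability $1-2^{-\Omega(N^2)}$, the conclusion holds after every possible elastic event.

We prove the lower bound here and the upper bound in Section V.

*Proof of the lower bound.* Put $\epsilon=2^{-b}$, and suppose that $F$ row sets give time at most $(1+\epsilon)c^*$. Each $\mathcal P_f$ has at least $k^*-r$ members in $\mathcal U$; keep exactly that many. The resulting loads on $\mathcal U$ are at most $(1+\epsilon)c^*s[n]$ and have the same sum as the numbers $c^*s[n]$. Hence $s|_{\mathcal U}$ is within $\ell_1$ distance $2\epsilon N$ of a space $V$ spanned by $F$ indicator vectors of $(k^*-r)$-subsets of $\mathcal U$.

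Fix $\mathcal U$, $r$ and $F$. There are at most $\binom{k^*}{r}^F$ choices of $V$. For each, take the coordinates of a largest minor of a basis matrix. By Cramer's rule, every other coordinate on $V$ is a combination of these with coefficients in $[-1,1]$. So the speeds close to $V$ have volume at most $(4\epsilon N)^{k^*-F}$. If $F\le\Phi-\delta N$, the logarithm of the total volume is at most
$$F\log\tbinom{k^*}{r}-b(k^*-F)+O(N\log N)\le-\delta\tau N^2+O(N\log N).$$
These sets shrink as $b$ grows, so only the least admissible $b$ matters. A union bound over the at most $N^22^N$ triples $(\mathcal U,r,F)$ finishes the proof. ∎

## V. Computation Assignment

We now count rows and use integer loads. The low-order digits of the loads are matched by a random construction, and the high-order digits by an explicit algorithm.

### A. A Halving Algorithm

**Algorithm 1: Assignment by halving**

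Input: $\beta\in(0,1/2]$ and integers $x[1],\dots,x[n]\in[0,R]$ with sum $LR$.

1. Set $C_0\leftarrow\lceil4/\beta^2\rceil$ and $u\leftarrow1$.
2. While $R\ge2(C_0+1)/\beta$:
   * Take $C\in\{C_0,C_0+1\}$ with $C\equiv R\pmod2$.
   * Choose an integer vector $y\equiv x\pmod 2$ with $0\le y\le C$, $0\le x-y\le R-C$ and $\sum_i y[i]=LC$.
   * By wrap-around on $y$, output $C$ row sets of $u$ rows each.
   * Set $x\leftarrow(x-y)/2$, $R\leftarrow(R-C)/2$ and $u\leftarrow2u$.
3. By wrap-around on $x$, output $R$ row sets of $u$ rows each.

**Claim 1.** *If at least $\beta n$ input loads lie in $[\beta R,(1-\beta)R]$, then Algorithm 1 realizes $x$ with $O(\beta^{-2}\log R+\beta^{-3})$ row sets.*

*Proof.* Only the existence of $y$ needs proof. Call the machines in the hypothesis *middle* machines. While the loop runs, each of them has both $x[i]$ and $R-x[i]$ at least $\beta R-(C_0+1)\ge\beta R/2\ge C$.

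The real vector $Cx/R$ satisfies the inequalities and the sum constraint. Move each coordinate by at most $1$ to an admissible integer of the right parity. This is possible because the admissible interval has integer endpoints. It is a single point only if $x[i]\in\{0,R\}$, and then the parity is already right.

The sum now differs from $LC$ by an even number of size at most $n$. Each middle coordinate can move, in steps of $2$, by at least $\beta C/2-2\ge1/\beta$ in either direction. This is enough to correct the sum. ∎

**Theorem 2.** *Let the speeds be arbitrary, and suppose that at least $\beta N_t$ optimal loads lie in $[\beta,1-\beta]$. For $0<\epsilon\le1$, Algorithm 1 gives computation time at most $(1+\epsilon)c^*$ with $O(\beta^{-2}\log(1/\epsilon)+\beta^{-3})$ row sets.*

*Proof.* Take $R=\lceil4/(\beta^2\epsilon)\rceil$ and round $R\mu^*$ down. Restore the sum by adding at most $2/\beta$ to each middle load. The result is at most $(1+\epsilon)R\mu^*$ and satisfies Claim 1 with $\beta/2$. ∎

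### B. Matching the Loads Modulo $M$

The next theorem is the main step. It is proved in Section VI.

**Theorem 3.** *Fix $\lambda_0,C_1,\gamma>0$. For every sufficiently large prime $p$ there is an integer $w$ such that the following holds for all large $n$. Let $\lambda\in[\lambda_0,1-\lambda_0]$ and $M=p^m\le2^{C_1n}$. Let $F\le n$ be a multiple of $w$ with*
$$(n-F)\log M\le h(\lambda)\,nF.$$
*Let $B$ be an $n\times F$ matrix of independent Bernoulli$(\lambda)$ entries, and let $\alpha$ be independent of $B$ and uniform on $\mathbb Z_M^F$. Then $H(B\alpha\bmod M)\ge n\log M-\gamma n^2$.*

**Claim 2.** *Fix $\lambda_0,C_1>0$ and $\sigma\in(0,1/3)$. There are a prime $p$ and $c'>0$ such that the following holds for large $K$. Let $\lambda=L'/K\in[\lambda_0,1-\lambda_0]$, $M=p^m\le2^{C_1K}$ and $Q\in\mathbb Z_M$. For all but a fraction $2^{-c'K^2}$ of the vectors $x\in\mathbb Z_M^K$, there are at most*
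$$\frac{K\log M}{\log M+h(\lambda)K}+2\sigma K\tag{1}$$
*$L'$-subsets $\mathcal P_f\subseteq[K]$ and integers $\alpha_f\in[0,M)$ such that, modulo $M$, we have $\sum_f\alpha_f\equiv Q$, and $\sum_{f:\,i\in\mathcal P_f}\alpha_f\equiv x[i]$ for all but $3\sigma K$ indices $i$.*

*Proof.* Reserve $\lceil\sigma K\rceil$ *buffer* machines, whose residues we do not try to match. Let $n$ be the number of other machines. We use three kinds of row sets.

*Adjusting sets.* Put $C=\lceil1/(\sigma\lambda_0)\rceil$ and $d=\lfloor\sigma K/C\rfloor$, and draw $a\in\mathbb Z_M^d$ uniformly. Let $\theta_0>0$ be a small constant and let $p\ge1/\theta_0$. For nonzero $\xi\in\mathbb Z_M$, the number $\xi a_j/M$ is within $\theta_0$ of an integer with probability at most $3\theta_0$. This happens for at least half of the indices $j$ with probability at most $(12\theta_0)^{d/2}<1/M$. So we can fix $a$ with
$$\prod_j|\cos(\pi\xi a_j/M)|\le2^{-c_1K}\quad\text{for all }\xi\ne0,$$
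where $c_1>0$ does not depend on $p$.

These products are the moduli of the Fourier coefficients of a random subset sum of $a$. Let $\mathcal S$ be the set of subset sums. By Parseval's identity,
$$(\mathcal A+\mathcal S)\cap\mathcal A'\neq\emptyset\quad\text{whenever }\mathcal A,\mathcal A'\subseteq\mathbb Z_M\text{ have density above }2^{-c_1K}.\tag{2}$$

For each $j$ we use $C$ row sets of size $a_j$. Every non-buffer machine may choose to lie in either $\lfloor\lambda C\rfloor$ or $\lfloor\lambda C\rfloor+1$ of them. The total of these choices is within $n$ of $\lambda Cn$. By the choice of $C$, the buffers can complete the total to $L'C$, and wrap-around applies. Thus, apart from a fixed offset, each non-buffer machine can receive any element of $\mathcal S$.

*Main sets.* Apply Theorem 3 with $\gamma=\sigma c_1/8$, with $2C_1$ in place of $C_1$, and with the least admissible $F$. This fixes $p$. With probability $1-o(1)$, all columns of $B$ have weight $\lambda n\pm n^{2/3}$, so the buffers can complete them to $L'$-sets. Keep only such $B$, and fix the value of $\sum_f\alpha_f \bmod M$ that yields the most vectors $B\alpha$. These restrictions cost $o(K^2)$ bits. The remaining vectors form a set $\mathcal G\subseteq\mathbb Z_M^n$ of density at least $2^{-c'K^2}$, where $c'=\sigma c_1/4$.

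*A last set.* One more row set, on fixed machines, brings the total size to $Q$ modulo $M$. It adds a fixed offset, and the number of row sets is at most (1).

Suppose that the claim fails. Project the failing vectors to the non-buffer coordinates and subtract the offsets. This gives a set $\mathcal B$ of density at least $2^{-c'K^2}$.

Every nonempty $\mathcal A\subseteq\mathbb Z_M^n$ contains the leaves of a prefix tree whose nodes at depth $i-1$ all have at least $d_i$ children, where
$$\prod_i d_i\ge|\mathcal A|\big/(2\log M+2)^n.$$
To see this, group the prefixes of length $n-1$ dyadically by their number of extensions, keep the group with the most leaves, and use induction.

Take such trees in $\mathcal G$ and $\mathcal B$. Each has at most $\sigma K/4+O(\log K)$ levels with $d_i\le2^{-c_1K}M$. Descend both trees together, applying (2) at all other levels. We reach $g\in\mathcal G$ and $x\in\mathcal B$ with $x[i]-g[i]\in\mathcal S$ for all but $\sigma K$ indices. This contradicts the definition of $\mathcal B$. ∎

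### C. Proof of the Upper Bound in Theorem 1

Choose $\eta_1\in(0,1/2)$ with $h(\eta_1)\le\delta\tau$. If $b\ge N/\delta$ or $\min(r,k^*-r)\le\eta_1N$, then $k^*\le\Phi+\delta N$, and filling suffices. Assume that neither holds, and put $\beta=\eta\eta_1/2$. Then $\eta_1\le c^*\le1/\eta$, and all optimal loads are at least $\beta$. Since $\sum_n(1-\mu^*[n])=r$, at least $\beta N$ of them are at most $1-\beta$.

Let $\sigma>0$ be small, and take $p$ from Claim 2 with $\lambda_0=\eta_1/2$ and $C_1=2/(\delta\eta_1)$. Let $M$ be the least power of $p$ with $M\ge2^b$. Put $\theta=2^{-\lceil\sigma N\rceil}$ and $\Lambda=M/\theta^2$. We exclude two sets of speeds.

* More than $\sigma N$ speeds lie in an interval of length $\theta$. This set has volume at most $2^N(2\theta)^{\sigma N-1}$.
* The vector $(\lfloor\Lambda s[n]\rfloor\bmod M)_{n\in\mathcal D}$ fails Claim 2 for some admissible $M,Q,L'$ and some $\mathcal D\subseteq[N]$ with $|\mathcal D|\ge\eta_1N$. There are $2^{O(N)}$ such choices, and the residues are uniform when $s$ is uniform on $[0,1]^N$. So this set has volume $2^{-\Omega(N^2)}$.

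Use $Q=\lfloor\Lambda/c^*\rfloor$ rows. Put $x[n]=\lfloor\Lambda s[n]\rfloor$ on $\mathcal U$ and $x[n]=Q$ on $\mathcal N_t\setminus\mathcal U$, so that $|x[n]-Q\mu^*[n]|\le1$. Make the sum equal to $LQ$ by changing one middle load by at most $N$. For large $N$ we have $x/Q\le(1+2^{-b})\mu^*$. It remains to realize $x$. Call the number of unassigned rows that a machine must still skip its *slack*.

First, let $\mathcal D=\{n\in\mathcal N_t:s[n]\le1/c^*-\theta\}$ and $K=|\mathcal D|$, so that $k^*-\sigma N\le K\le k^*$. Apply Claim 2 on $\mathcal D$ with $L'=K-r$, and add all machines of $\mathcal N_t\setminus\mathcal D$ to each of its row sets. Afterwards the number of unassigned rows is a multiple of $M$. So is every slack, except on a set $\mathcal T$ of at most $4\sigma N+1$ machines.

Second, the residues of the slacks sum to $\ell M$ for some integer $\ell\le|\mathcal T|$. Take $M$ more rows. Each machine of $\mathcal T$ skips as many of them as its residue. Some $r-\ell$ machines of $\mathcal D\setminus\mathcal T$ skip all of them, and the other machines skip none. These machines exist when $\sigma$ is small. Filling on $\mathcal T$ does this with at most $|\mathcal T|+1$ row sets.

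Third, all remaining loads are multiples of $M$. We have used only $O(NM)=o(\theta Q)$ rows, so all loads, and all slacks in $\mathcal D$, remain nonnegative. A slack outside $\mathcal D$ has lost only its own residue. Divide by $M$ and apply Claim 1 with $\beta/2$ and $R\le\theta^{-2}/\eta_1$. This takes $O_\beta(\sigma N)$ row sets.

The total is at most (1) plus $O_\beta(\sigma N)$. We have $\log M=b+O(1)$, $|K-k^*|\le\sigma N$ and $k^*h(r/k^*)=\log\binom{k^*}{r}+O(\log N)$. Hence the total is at most $\Phi+\delta N$ for small enough $\sigma$. ∎

## VI. Entropy of Random Row Sets

We prove Theorem 3 by showing that each base-$p$ digit of $B\alpha$ is at least as informative as a fixed fraction of a column of $B$. Write $h=h(\lambda)$. Constants in $O(\cdot)$ depend only on $\lambda_0$ and $C_1$ unless a subscript says otherwise. It suffices to obtain an error $O(\gamma)n^2$ for $\gamma\le1/4$.

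Twice we condition on a few variables to make the others nearly independent, as in the pinning lemma [15].

### A. Counting Matrices of Low Rank

Call $a^1,\dots,a^j\in\{0,1\}^\rho$, with $\rho\le n$, *nearly orthogonal* if $|\langle a^l-\lambda\mathbf 1,a^{l'}-\lambda\mathbf 1\rangle|\le n/j$ for all $l\ne l'$.

**Claim 3.** *Given a prime $p$ and $\gamma>0$, there is an even $j$ such that the following holds for every fixed $\nu>0$ and large $n$. Let $a^1,\dots,a^j$ be i.i.d., with every atom of probability at most $2^{-\kappa}$. Let $\mathcal E$ be an event determined by them, of probability at least $\nu$, on which they are nearly orthogonal. Then $\sum_l(-1)^la^l\bmod p$ takes at least $p^{\kappa/h-\gamma n}$ values on $\mathcal E$.*

*Proof.* Put $z_i=(a^1_i,\dots,a^j_i)$. Given $z_{<i}$, the law $\pi_i$ of $z_i$ is a product law. Let $\tilde\pi_i$ be its law given also $\mathcal E$. All expectations below are conditional on $\mathcal E$.

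The chain rule gives $\sum_i\mathbb E\,D(\tilde\pi_i\|\pi_i)\le\log(1/\nu)$. By Pinsker's inequality and continuity, exchanging $\tilde\pi_i$ and $\pi_i$ in a sum of entropies costs $o(n)$.

Let $u_i$ be the probability that $H(\pi_i)\ge j^{2/3}$. Since $h(x)\le2\sqrt{x(1-x)}$, in that case the variances of the $j$ bits sum to at least $j^{1/3}/4$. All nontrivial Fourier coefficients of their signed sum modulo $p$ then tend to $0$ as $j\to\infty$. By the chain rule, the signed sum of the vectors has entropy, given $\mathcal E$, at least
$$\Big(\sum_i u_i-\gamma n/2\Big)\log p$$
for large $j$ and $n$.

Let $m_i$ be the mean fraction of ones under $\tilde\pi_i$. Then $H(\tilde\pi_i)\le jh(m_i)\le j(h+O(|m_i-\lambda|))$. Near orthogonality gives $\sum_i\mathbb E|m_i-\lambda|\le n\sqrt{2/j}$. Therefore
$$j\kappa-\log(1/\nu)\le\sum_i\mathbb E H(\tilde\pi_i)\le hj\sum_iu_i+O(j^{2/3}n).$$
For large $j$ this gives $\sum_iu_i\ge\kappa/h-\gamma n/2$. ∎

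Call an $n\times n$ matrix $Z$ with $0/1$ entries *$\zeta$-balanced* if $\|Z-\lambda\mathbf J\|_{\rm op}\le\zeta n$.

**Claim 4.** *For every $\gamma>0$ and every sufficiently large prime $p$ there is $\zeta>0$ with the following property. For large $n$ and every $\rho$, at most $2^{hn\rho+O(\gamma)n^2}$ $\zeta$-balanced matrices have rank $\rho$ over $\mathbb F_p$.*

Inequality (3) below is an entropic relative of the bound of Kupavskii and Weltge [16] for binary scalar products. Its proof passes to sums before using a character estimate, as Bourgain does in [17].

*Proof.* Take $\zeta\le\gamma$. At the cost of a factor $4^n$, assume that the upper left $\rho\times\rho$ block $E$ is invertible. Let $Z$ be uniform among the matrices being counted. Let $a_l$ be the rows below $E$ and $c_l$ the columns to its right. The other entries equal $a_l^TE^{-1}c_{l'}$. Balance gives $H(E)\le h\rho^2+O(\gamma n^2)$. This settles the case $n-\rho\le2\gamma n+2$, so assume otherwise.

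Put $g=\lceil\gamma n\rceil$. The chain rule splits $I(a_{\le g};c_{\le g}\mid E)\le gn$ into $g^2$ terms. So there are $l,l'<g$ such that
$$I(a;c\mid\Pi)\le1/\gamma,\qquad\Pi=(E,a_{\le l},c_{\le l'}),\quad a=a_{l+1},\quad c=c_{l'+1}.$$
By exchangeability,
$$H(Z)\le h\rho^2+(n-\rho)\big(H(a\mid\Pi)+H(c\mid\Pi)\big)+O(\gamma n^2).$$
With probability at least $1-\gamma$, the value of $\Pi$ gives $I(a;c)\le\gamma^{-2}$. Fix such a value. It suffices to prove that
$$H(a)+H(c)\le h\rho+O(\gamma n).\tag{3}$$

Write $\iota(a)=-\log\Pr(a)$, and define $\iota(c)$ likewise. Values with $\iota>2n$ contribute $o(1)$ to the entropies. So (3) holds unless
$$\Pr\big(\iota(a)+\iota(c)\ge h\rho+5\gamma n\big)>\gamma.$$
Suppose that this is the case. Round $\min(\iota,2n)$ down to multiples of $\gamma n$. We obtain thresholds with $\kappa_a+\kappa_c\ge h\rho+3\gamma n$ such that the event
$$\mathcal A=\{\iota(a)\ge\kappa_a,\ \iota(c)\ge\kappa_c,\ a^TE^{-1}c\in\{0,1\}\}$$
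has probability at least some $\nu_1(\gamma)>0$. Let $\Pr'$ be the product of the two marginal laws. Data processing gives $\Pr(\mathcal A)\log(1/\Pr'(\mathcal A))\le I(a;c)+1$. Hence $\Pr'(\mathcal A)\ge\nu_2(\gamma)>0$.

From now on take $a$ and $c$ independent, conditioned on $\iota(a)\ge\kappa_a$ and $\iota(c)\ge\kappa_c$. Their atoms are at most $2^{-\kappa_a'}$ and $2^{-\kappa_c'}$, where $\kappa'=\kappa-\log(1/\nu_2)$. If $p\ge4/\nu_2$, some value of $a^TE^{-1}c$ has probability at least $2/p$. So a nontrivial additive character $\chi$ satisfies $|\mathbb E\chi(a^TE^{-1}c)|\ge1/p$.

Take $j$ from Claim 3, and let $S_a,S_c$ be the signed sums of $j$ independent copies of $a,c$. Two applications of Jensen's inequality give
$$\mathbb E\chi(S_a^TE^{-1}S_c)\ge p^{-j^2}=:5\nu.$$

Given $\Pi$, at least $\gamma n$ rows are exchangeable. Balance therefore gives $\mathbb E\langle a-\lambda\mathbf 1,v\rangle^2\le\zeta^2n^2/(\gamma\nu_2)$ for all $v\in[-1,1]^\rho$. For small $\zeta$, the copies of $a$ are thus nearly orthogonal except with probability $\nu$.

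Call a value of $S_a$ *heavy* if its probability exceeds $p^{-\kappa_a'/h+\gamma n}$. There are fewer than $p^{\kappa'_a/h-\gamma n}$ heavy values, so Claim 3 shows that $S_a$ is heavy with probability at most $2\nu$. The same holds for $S_c$. The matrix $(\chi(x^TE^{-1}y))_{x,y}$ has operator norm $p^{\rho/2}$. Applying this to the values that are not heavy gives
$$5\nu\le4\nu+p^{(\rho-(\kappa_a'+\kappa_c')/h+2\gamma n)/2}=4\nu+o(1),$$
a contradiction. ∎

Conditioning on the rank gives a consequence. If a random matrix $Z$ is $\zeta$-balanced with probability $1-o(1)$, then
$$H(Z)\le hn\,\mathbb E\operatorname{rank}Z+O(\gamma)n^2.\tag{4}$$

### B. The Entropy of One Digit

For random vectors $A,A'$ in $\mathbb F_p^n$, let $d[A;A']=H(\tilde A-\tilde A')-\frac12H(A)-\frac12H(A')$, where the tildes denote independent copies. We use two published results.

* **Entropic Balog–Szemerédi–Gowers** [11, Lemma A.2]. For any joint law, with $S=A+A'$,
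$$\mathbb E_S\,d[(A|S);(A'|S)]\le3I(A;A')+2H(S)-H(A)-H(A').$$
* **Polynomial Freiman–Ruzsa** [10, Theorem 1.3]. There is a subspace $\mathcal H$ whose uniform law $U_{\mathcal H}$ satisfies $d[A;U_{\mathcal H}]\le O(p^3)\,d[A;A']$.

Note that $d[A;U_{\mathcal H}]=H(A\bmod\mathcal H)+\frac12(\log|\mathcal H|-H(A))$ and $H(A)\le H(A\bmod\mathcal H)+\log|\mathcal H|$. So both $H(A\bmod\mathcal H)$ and $\log|\mathcal H|-H(A)$ are at most $2d[A;U_{\mathcal H}]$.

**Claim 5.** *Given $\gamma$, take $p$, then $w$, then $n$ sufficiently large. Let $B$ be as in Theorem 3, with column space $V$ over $\mathbb F_p$. Let $\Omega$ be a random variable that determines $B$, and let $\Theta$ be a function of $\Omega$. Suppose that, given $\Omega$, the vector $X$ is uniform on a coset of $V$. Let $W=(P_1,\dots,P_w)$ be columns of $B$ that are exchangeable given $(\Theta,X)$. Then*
$$\frac{H(X\mid\Theta)}{\log p}\ge F+\frac{n-F}{hnw}H(W\mid\Theta)-O(\gamma n).$$

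*Proof.* Take $p$ and $\zeta$ from Claim 4. Choose $\xi>0$ small in terms of $p$ and $\gamma$. Let $J=3^u$ for an integer $u\ge(\log p)/\xi$.

*Step 1: nearly independent columns.* The numbers $\kappa_l=H(P_{l+1}\mid\Theta,P_{\le l})$ are nonincreasing. Over the multiples $l<\sqrt w$ of $J$, the quantities
$$I(P_{l+1},\dots,P_{l+J};X\mid\Theta,P_{\le l})+J(\kappa_l-\kappa_{l+J})$$
sum to at most $(\log p+J)n$. For large $w$, one of them is at most $\xi n$. Fix this $l$ and put $R_i=P_{l+i}$.

In the rest of Steps 1–3, all entropies except $H(X\mid\Theta)$ are also conditional on $(\Theta,P_{\le l})$. We have
$$H(R_1,\dots,R_J\mid X)\ge\sum_iH(R_i)-\xi n.$$
So any two disjoint subfamilies of $(R_1,\dots,R_J,X)$ have mutual information at most $\xi n$.

*Step 2: a subspace.* Let $e_j=H(R_1+\dots+R_j)$, with sums in $\mathbb F_p^n$. Step 1 gives $e_{j'}\le e_{j''}+\xi n$ for $j'\le j''$. By telescoping, some power of three $j\le J/3$ has $e_{3j}\le e_j+\xi n$. Hence $e_{j+1}$ and $e_{2j}$ are at most $e_j+2\xi n$. Put
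$$A=R_1+\dots+R_j,\quad A'=R_{j+1}+\dots+R_{2j},\quad S=A+A',\quad R=R_{2j+1}.$$
Apply the two cited results to each value of the conditioning. They give a subspace $\mathcal H$, determined by $(\Theta,P_{\le l},S)$, with
$$H(A\bmod\mathcal H\mid S)=O_p(\xi n),\qquad\mathbb E\log|\mathcal H|\le e_j+O_p(\xi n).\tag{5}$$

*Step 3: comparison with the subspace.* For $Y\in\{R,X\}$ we have
$$H(A\mid S,Y)\ge H(A,A'\mid Y)-H(S)\ge e_j-4\xi n.$$
Expose $Y+A$ first modulo $\mathcal H$ and then fully. This gives
$$
\begin{aligned}
H(Y+A\mid S)&\ge H(Y+A\bmod\mathcal H\mid S)+H(A\mid S,Y,A\bmod\mathcal H)\\
&\ge H(Y\bmod\mathcal H\mid S)+e_j-O_p(\xi n).
\end{aligned}\tag{6}
$$
For $Y=R$, the left side is at most $e_{j+1}$. Therefore
$$H(R\bmod\mathcal H\mid S)=O_p(\xi n).\tag{7}$$

For $Y=X$, the vector $A$ lies in $V$ and is determined by $\Omega$. So $X+A$ and $X$ have the same law given $\Omega$. Moreover, given $\Omega$, the variable $X\bmod\mathcal H$ is uniform on $|V+\mathcal H|/|\mathcal H|$ values. Thus (5) and (6) give
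$$H(X\mid\Theta)\ge\mathbb E\dim(V+\mathcal H)\log p-O_p(\xi n).\tag{8}$$

*Step 4: the dimension of $V+\mathcal H$.* Let $\Gamma=(\Theta,P_{\le l+2j},W\bmod\mathcal H)$. By exchangeability, (7) holds for every column of $W$ after the first $l+2j$. Hence, for small $\xi$ and large $w$,
$$H(\Gamma\mid\Theta)\le(\sqrt w+J)n+O_p(\xi)wn\le\gamma wn.$$
It follows that $H(W\mid\Gamma)\ge H(W\mid\Theta)-\gamma wn$.

Given $\Omega$, draw $\lfloor(n-F)/w\rfloor$ independent samples from the law of $W$ given $\Gamma$. Append them to $B$, together with fewer than $w$ zero columns, to form an $n\times n$ matrix $Z$. All columns of $Z$ lie in $V+\mathcal H$, and
$$H(Z)\ge hnF+\frac{n-F}{w}H(W\mid\Theta)-O(\gamma n^2).$$

Each appended block, taken alone, has independent Bernoulli$(\lambda)$ entries. So does each block of $w$ columns of $B$. Apply Hoeffding's inequality to the Gram matrix of such a block after centering. Its squared operator norm is at most $n$, except with exponentially small probability. Thus, with probability $1-o(1)$,
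$$\|Z-\lambda\mathbf J\|_{\rm op}^2\le n^2/w+wn\le\zeta^2n^2,$$
provided that $w\ge2/\zeta^2$. Now (4) gives
$$\mathbb E\dim(V+\mathcal H)\ge F+\frac{n-F}{hnw}H(W\mid\Theta)-O(\gamma n).$$
Together with (8), this proves the claim. ∎

### C. Proof of Theorem 3

For $0\le i\le m$ and $0\le\ell\le F/w$, let $\Theta_{i,\ell}$ consist of $B\alpha\bmod p^i$ and the first $w\ell$ columns of $B$. Put
$$f(i,\ell)=H(\Theta_{i,\ell})-Fi\log p,\qquad\text{so that }f(0,\ell)=hnw\ell.$$

For $i<m$, let $X$ be the next base-$p$ digit of $B\alpha$, and let $\Omega=(B,\alpha\bmod p^i)$. The vector $X$ equals $B$ times the next digit of $\alpha$, plus a carry determined by $\Omega$. So, given $\Omega$, it is uniform on a coset of $V$. Permuting unrevealed columns of $B$ together with their entries of $\alpha$ preserves the joint law and leaves $(\Theta_{i,\ell},X)$ unchanged.

For $\ell<F/w$, Claim 5 therefore applies to the next $w$ columns. With $\omega=(n-F)\log p/(hnw)$, which is at most $1$ for large $w$, it reads
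$$f(i+1,\ell)\ge(1-\omega)f(i,\ell)+\omega f(i,\ell+1)-O(\gamma n\log p).$$

Now let $\ell=F/w$. A column of $B$ lies in a given subspace of codimension $k$ with probability at most $(1-\lambda_0)^k$ (see [18]). Hence $\mathbb E\dim V\ge F-O(1)$, and $f(i+1,\ell)\ge f(i,\ell)-O(\log p)$.

Iterate these inequalities $m$ times. With $Y\sim\mathrm{Bin}(m,\omega)$, we get
$$f(m,0)\ge\mathbb E\min(hnwY,\,hnF)-O(\gamma n\log M).$$
The variable $hnwY$ has mean $(n-F)\log M$, which is at most $hnF$ by hypothesis. Its standard deviation is $O_w(n^{3/2})$. Thus $f(m,0)\ge(n-F)\log M-O(\gamma n^2)$. Adding $F\log M$ proves the theorem. ∎

## VII. Conclusion

For speeds of bounded ratio outside a set of volume $2^{-\Omega(N^2)}$, we determined to first order how many row sets give an exponentially small excess computation time, simultaneously for all available sets. The speeds enter the answer only through the index $k^*$ of [1].

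The assignments behind Theorem 1 are nonconstructive and use exponentially many rows, so the theorem describes a limit of the model. Algorithm 1 is the explicit counterpart for moderate accuracy. It remains open whether the upper bound holds for every speed vector of bounded ratio, and whether it can be reached in polynomial time.
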